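\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\law}{\xrightarrow{\ \mathcal L\ }}

\title{\textbf{Moran's $I$ and Assortativity under Degree-Preserving Rewiring: Gaussian Limits for Bounded Attributes and All but Nearly Frozen Degree Sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Moran's $I$ and Newman's assortativity $r_n$ when the node attribute is held fixed and the network is uniform among the simple graphs with the observed degrees. To a degree sequence with $m$ edges we attach an index $\kappa\le\sqrt{2m}+1$, which counts the nodes of high degree at which an inequality of Erd\H{o}s--Gallai type is nearly tight. Suppose that $\kappa=o(\sqrt m/\log^{80}m)$, and that the attribute is bounded with degree-weighted variance bounded away from zero. We prove that every limit law of $\sqrt m\,(r_n-\E r_n)$ is normal, and that the common $z$-score of the two statistics is asymptotically standard normal whenever $m\Var(r_n)$ is bounded away from zero. Nothing else is assumed about the density, the largest degree, the tail of the degrees, or the relation between attribute and degree. For typical realizations of independent Gaussian attributes with a common mean, a lower bound on the variance of the statistic suffices and the degree sequence is arbitrary. The proof uses no enumeration formula. It compares two independent networks and applies a characterization of the normal law.
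\end{abstract}

\section{Introduction}

When linked nodes have similar attributes, how much of the similarity is already explained by the number of links of each node? The usual measures of similarity are Moran's coefficient \cite{moran}, whose large-sample theory goes back to \cite{cliff,sen}, and Newman's assortativity \cite{newman}. Ait Braham, Rivest and Duchesne \cite{ard} treat the two together, for a fixed network and independent, identically distributed Gaussian attributes. They obtain normal limits under a spectral condition. They also show that the normal approximation breaks down with a dominating node or a few large communities, and report that it is poor in dense heterogeneous networks. The possible limits of the underlying uncentered quadratic form are classified in \cite{bdmm}.

That null hypothesis makes the attribute independent of the degrees, which is often unrealistic. Network analysts therefore commonly use a second one. The attribute is kept, the network is rewired uniformly at random with all degrees preserved, and the observed statistic is reported as a $z$-score \cite{maslov,fosdick}. This is the exact conditional null distribution in the $\beta$-model \cite{cds}, one of the models proposed for further study in \cite{ard}. Reading such a $z$-score on the normal scale presupposes a central limit theorem for uniform simple graphs with given, usually very unequal, degrees.

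The published results that we know of require much regularity. Barbour and R\"ollin \cite{br} prove a central limit theorem for local statistics of the configuration multigraph. Janson \cite{janson} obtains normal limits in simple graphs when the degrees have a bounded second moment, and Imai \cite{imai} gives error bounds for two component counts. Subgraph counts in dense regular graphs are treated in \cite{ss}. Precise enumeration formulas are available for dense sequences whose edge probabilities stay away from $0$ and $1$ \cite{bh,im} and for some heavy tails \cite{gw}. For general degrees there is a law of large numbers \cite{mehrdad}. Limit laws for modularity and degree correlation have been found in substitute models, with independent edges or with multiple edges erased \cite{fw,hhls}.

This paper shows that almost no regularity is needed. Theorem~\ref{thm:main} is a central limit theorem for every sum of bounded weights over the edges whose variance is not too small, a variance of order $m$ being enough. Its only hypothesis on the degrees is that an index $\kappa$, which is always $O(\sqrt m)$, be smaller than $\sqrt m$ by a power of $\log m$. It applies to sparse and dense networks, allows arbitrary hubs, and allows some Erd\H{o}s--Gallai inequalities to be equalities. Theorem~\ref{thm:typical} removes the hypothesis on the degrees for typical Gaussian attributes, again under a lower bound on the variance.

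The proof starts from the decomposition of the difference of two graphs into alternating circuits, familiar from the analysis of Markov chains \cite{js,ktv}. We cut the circuits into pieces of small weight whose colours are independent fair coins. The difference of two independent copies of the statistic is then, given their sum, nearly a mixture of centered normal laws. In the spirit of the Kac--Bernstein theorem \cite{kac}, we show that only the normal law has this property. The argument never has to compute a mean, a variance or an edge probability. It also uses a switching in the style of McKay \cite{mckay} and the martingale decomposition of Lyons and Zheng \cite{lz}.

\section{Presentation of the null model and of the two statistics}

\subsection{Notation}

Let $d_1\ge\dots\ge d_n\ge1$ be the degrees of a simple graph with $m$ edges. Limits are taken along a sequence of degree sequences with $m\to\infty$. We use the following notation:
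\begin{itemize}
\item $X$ is uniform among the simple graphs with these degrees, $(a_{ij})$ is its adjacency matrix, $N(v)$ is the set of neighbours of $v$, and $N[v]=N(v)\cup\{v\}$;
\item $y_1,\dots,y_n$ are the fixed attribute values, with mean $\bar y$;
\item $\bar y_d=\sum_id_iy_i/(2m)$ and $s^2=\sum_id_i(y_i-\bar y_d)^2/(2m)$ are their degree-weighted mean and variance;
\item $h=\max\{k:d_k\ge k\}\le\sqrt{2m}$ is the $h$-index of the degrees.
\end{itemize}
In the $\beta$-model a graph has probability proportional to $\exp(\sum_i\beta_id_i)$. Given its degrees it is distributed as $X$, however the $\beta_i$ depend on the attribute.

\subsection{The coefficients $r_n$ and $I_n$}

The two statistics are
\[
r_n=\frac{\sum_{i,j}a_{ij}(y_i-\bar y_d)(y_j-\bar y_d)}{2ms^2},\qquad
I_n=\frac n{2m}\,\frac{\sum_{i,j}a_{ij}(y_i-\bar y)(y_j-\bar y)}{\sum_i(y_i-\bar y)^2}.
\]
For symmetric weights $w_{ij}$, let
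\[
T=T(X)=\sum_{i<j}w_{ij}a_{ij},\qquad \sigma^2=\Var(T),\qquad Z=\frac{T-\E T}{\sigma}.
\]
Take $w_{ij}=y_iy_j$. Since the degrees are fixed, $r_n$ and $I_n$ are increasing affine functions of $T$, so both have $z$-score $Z$. In particular $r_n-\E r_n=(T-\E T)/(ms^2)$.

\subsection{The index $\kappa$}

The \emph{slack} at node $k$ is
\[
g_k=\sum_{i=1}^n\min(d_i,k)-\sum_{i=1}^kd_i .
\]
For every set $L$ of nodes and every graph with these degrees,
\begin{equation}\label{eq:slack}
\sum_{i\le k,\ j\in L}(1-a_{ij})+\sum_{i>k,\ j\notin L}a_{ij}
=k|L|+\sum_{j\notin L}d_j-\sum_{i\le k}d_i\ \ge\ g_k ,
\end{equation}
with equality for $L=\{j:d_j>k\}$. Thus $0\le g_k\le2m$. For $k\le h$, the number $g_k-k$ is the slack in the $k$th Erd\H{o}s--Gallai inequality. Define
\begin{equation}\label{eq:kappa}
\kappa=\min\bigl\{t\in\{1,2,\dots\}:\ \#\{k:\ d_k\ge t\text{ and }g_k\le m/t\}\le t\bigr\}.
\end{equation}
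At most $h$ nodes have degree larger than $h$, so
\begin{equation}\label{eq:h}
\kappa\le h+1\le\sqrt{2m}+1 .
\end{equation}
We call a sequence \emph{nearly frozen} if $\kappa$ is not $o(\sqrt m/\log^{80}m)$. Up to logarithmic factors, this requires $\sqrt m$ nodes of degree at least $\sqrt m$, each with slack at most $\sqrt m$.

\section{Some closed form expressions}\label{sec:examples}

In this section $|y_i|\le1$ and $s$ is bounded away from zero.

\subsection{Two-Hub Network}

Let two nodes have degree $\ell\ge2$ and let $2\ell$ nodes have degree one. Either the hubs share out all the leaves, or they are adjacent and two leaves are joined. Up to a bounded error, $T$ is a constant plus $y_1-y_2$ times the total of $y$ over a simple random sample of $\ell$ leaves. Here $\kappa\le3$.

\subsection{Regular Network}

Let all degrees equal $d$, with $1\le d\le n-2$, and put $p=d/(n-1)$. The vector $(a_{ij}-p)_{i<j}$ lies in the space of arrays with zero row sums, an irreducible representation of the symmetric group of dimension $n(n-3)/2$. Its covariance is therefore $p(1-p)(n-1)/(n-3)$ times the projection on that space. This gives
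\begin{equation}\label{eq:regular}
\E r_n=-\frac1{n-1},\qquad \Var(r_n)\sim\frac{2(1-p)}{nd}.
\end{equation}
Also $g_k=\min\{k(n-d),d(n-k)\}$. For $d\le n/2$ it follows that $\kappa=O(\min\{d,\sqrt n\})=O(m^{3/8})$.

\subsection{A Nearly Frozen Network}

Join distinct nodes $i$ and $j$ when $i+j\le n+1$, and add one edge between the last two nodes. Then $m\sim n^2/4$, and \eqref{eq:slack} with $L=\{1,\dots,n+1-k\}$ gives $g_k\le n+2$ for all $k$. Hence $\kappa$ is of order $\sqrt m$.

\section{Asymptotic Normality of the Statistics $r_n$ and $I_n$}

Our results rest on the following criterion. It does not assume that $\sum_jW_j^2$ is concentrated.

\begin{lemma}[Two-copy criterion]\label{lem:criterion}
For each $m$, let $T$ and $T'$ be independent and identically distributed, with $|T|\le m^2$ and variance $\sigma^2$, and let $1\le b=o(\sigma)$. Suppose that there are a $\sigma$-field $\mathcal G$, $\mathcal G$-measurable variables $S,W_1,W_2,\dots$ (finitely many nonzero), and signs $\varepsilon_j$ that are independent and uniform given $\mathcal G$, such that with probability at least $1-m^{-10}$
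\begin{equation}\label{eq:criterion}
\max_j|W_j|\le b,\qquad |T+T'-S|\le b,\qquad \Bigl|T-T'-\sum_j\varepsilon_jW_j\Bigr|\le b .
\end{equation}
Then $(T-\E T)/\sigma\law\mathcal N(0,1)$.
\end{lemma}

This lemma, the two theorems and the proposition below are proved in Section~\ref{sec:proofs}.

\begin{theorem}[Arbitrary bounded weights]\label{thm:main}
Let $|w_{ij}|\le1$. If
\begin{equation}\label{eq:hyp}
\kappa=o\Bigl(\frac{\sqrt m}{\log^{80}m}\Bigr)
\qquad\text{and}\qquad
\frac{\sigma}{\kappa^{1/16}m^{15/32}\log^5m}\longrightarrow\infty,
\end{equation}
then $Z\law\mathcal N(0,1)$.
\end{theorem}

The first condition says that the denominator in the second is $o(\sqrt m)$. The second condition then holds whenever $\sigma^2/m$ is bounded away from zero.

\begin{corollary}\label{cor:main}
Suppose that $\kappa=o(\sqrt m/\log^{80}m)$, that $|y_i|\le1$, and that $s$ is bounded away from zero. Then every subsequential limit law of $\sqrt m\,(r_n-\E r_n)$ is a centered normal law, possibly degenerate. If $m\Var(r_n)$ is bounded away from zero, the $z$-scores of $r_n$ and $I_n$ converge in law to $\mathcal N(0,1)$.
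\end{corollary}

\begin{proof}
Pass to a subsequence along which $\sigma^2/m$ converges in $[0,\infty]$. Use Chebyshev's inequality if the limit is zero, and Theorem~\ref{thm:main} otherwise.
\end{proof}

For attributes generated as in \cite{ard}, the condition on $\kappa$ can be dropped.

\begin{theorem}[Arbitrary degree sequences]\label{thm:typical}
Let the degrees be arbitrary, and let $Y_1,\dots,Y_n$ be independent normal variables with a common mean and variances at most one. There are sets $B_m\subset\mathbb R^n$ with $\PP(Y\in B_m)\to1$ and the following property. If $y\in B_m$, $w_{ij}=y_iy_j$ and
\[
\frac{\sigma}{\min\{m^{15/32},n^{1/2}\}\log^5m}\longrightarrow\infty,
\]
then $Z\law\mathcal N(0,1)$.
\end{theorem}

To check the conditions on $\sigma$ we use a lower bound valid for all degrees. A four-cycle $F$ of the complete graph is \emph{alternating} if two opposite pairs of $F$ are edges of $X$ and the other two are not. Let $w(F)$ be the alternating sum of the four weights, and let $\mu_F=1/(m+\max_{ij\in F}d_id_j)$.

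\begin{proposition}\label{prop:var}
For all degrees and weights,
\[
\sigma^2\ge\frac1{32}\sum_F\mu_F\,w(F)^2\,\PP(F\text{ is alternating}).
\]
\end{proposition}

\section{Some applications of Theorem \ref{thm:main}}

Throughout this section $w_{ij}=y_iy_j$, $|y_i|\le1$, and $s$ is bounded away from zero. The attribute may depend on the degrees in any way.

\subsection{The networks of Section \ref{sec:examples}}

The two-hub network has dominating nodes, like the star of \cite{ard}. Under rewiring, $Z$ is nevertheless asymptotically normal when $|y_1-y_2|$ and the variance of $y$ over the leaves are bounded away from zero.

For regular networks, we apply Theorem~\ref{thm:main} to the network or to its complement. With \eqref{eq:regular}, this gives, for every choice of $1\le d\le n-2$,
\[
\sqrt{\frac{nd}{2(1-p)}}\Bigl(r_n+\frac1{n-1}\Bigr)\law\mathcal N(0,1).
\]
The third network is outside the scope of Theorem~\ref{thm:main}.

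\subsection{Heavy-tailed networks}

By \eqref{eq:h}, the condition on the degrees holds whenever $h=o(\sqrt m/\log^{80}m)$, whatever the sizes of the $h$ largest degrees. In the following case the variance condition is automatic too.

\begin{corollary}\label{cor:sparse}
If $n^{-1}\sum_id_i^{1+\epsilon}$ is bounded for some $\epsilon>0$, then $Z\law\mathcal N(0,1)$.
\end{corollary}

\begin{proof}
Here $h^{2+\epsilon}=O(n)$ and $m\ge n/2$, so the condition on $\kappa$ holds. Fix any graph with these degrees, and draw two directed edges $(i,i')$ and $(j,j')$ independently and uniformly. With probability $1-o(1)$, the four nodes are distinct, their degrees are at most $\log n$, and neither $ij'$ nor $ji'$ is an edge. They then form an alternating cycle with $w(F)^2=(y_i-y_j)^2(y_{i'}-y_{j'})^2$. After centering $y$ at $\bar y_d$, this product has mean
\[
2\E(y_i^2y_{i'}^2)+2s^4+4\{\E(y_iy_{i'})\}^2\ge2s^4 .
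\]
Proposition~\ref{prop:var} shows that $\sigma^2/m$ is bounded away from zero.
\end{proof}

This covers power laws with every exponent $\tau>2$. It also covers bounded scores of the degree, such as the ranks advocated in \cite{lh}.

\subsection{Dense heterogeneous networks}

\begin{corollary}\label{cor:dense}
Let $\delta>0$. Suppose that all degrees lie in $[\delta n,(1-\delta)n]$, and that $X$ converges in probability in cut distance to a graphon with values in $[\delta,1-\delta]$. Then $Z\law\mathcal N(0,1)$.
\end{corollary}

By \cite[Theorem 1.1]{cds}, these hypotheses hold when the degrees have a scaling limit in the interior of the set of possible limits.

\begin{proof}
For $k\le\delta n$ or $k\ge(1-\delta)n$ we have $g_k\ge\delta n\min(k,n-k)$. For the other $k$, the equality case of \eqref{eq:slack} gives $g_k\ge\delta^2n^2-o(n^2)$. Hence $\kappa=O(\sqrt n)$. By the counting lemma \cite[Section 10.5]{lovasz}, the expected sum of $w(F)^2$ over alternating cycles is at least a constant times $\delta^4\{\sum_{i,j}(y_i-y_j)^2\}^2-o(n^4)$. Proposition~\ref{prop:var} shows that $\sigma^2/n^2$ is bounded away from zero.
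\end{proof}

\section{The proofs}\label{sec:proofs}

Put $q=\log^2m$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $Ce^{-cq}$. Here and below $c$ and $C$ are positive absolute constants, and $m$ is large. Since $n\le2m$, we may intersect polynomially many such events.

\subsection{Proof of Lemma \ref{lem:criterion}}

Center and rescale so that $\E T=0$ and $\sigma=1$. Then $|T|\le2m^2$ and $b\to0$, and we assume $b\le1$. Let $U=\sum_j\varepsilon_jW_j$ and $\tau^2=\sum_jW_j^2$.

\emph{Step 1: the fourth moment is bounded.}
When $\max_j|W_j|\le1$, the Berry--Esseen theorem puts the conditional distribution function of $U$ within $1/\tau$ of that of $\mathcal N(0,\tau^2)$. Using this for $\tau\ge10$ and Chebyshev's inequality for $\tau<10$, we get
\[
\PP(|U-S|\le6\mid\mathcal G)\le70\,\PP(|U|\le20\mid\mathcal G).
\]
Let $Q(x)=\PP(T>x)$. On the event \eqref{eq:criterion}, the conditions $T>2x+25$ and $|T'|\le2$ imply $S>2x+22$ and $|U-S|\le6$. On the same event, $S>2x+22$ and $|U|\le20$ imply $T>x$ and $T'>x$. Hence
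\[
\tfrac34\,Q(2x+25)\le70\,Q(x)^2+71m^{-10}.
\]
Multiply by $x^3$ and integrate over $[0,2m^2]$. Since $x^2Q(x)\le1$ and $\int_0^\infty xQ(x)\,dx\le1/2$, the right side stays bounded. The lower tail is treated in the same way, so $\E T^4=O(1)$.

\emph{Step 2: passage to the limit.}
The variables $S$ and $U$ are tight. So is $\tau$, by the Berry--Esseen bound. Since $\max_j|W_j|\to0$ in probability,
\[
\E(e^{itU}\mid\mathcal G)=\prod_j\cos(tW_j)=e^{-t^2\tau^2/2}+o_{\PP}(1).
\]
Take any subsequence along which $T\to\xi$ and $(S,\tau)\to(S_\infty,\tau_\infty)$ in law. If $\xi'$ is an independent copy of $\xi$, then $(\xi+\xi',\xi-\xi')$ has the law of $(S_\infty,\tau_\infty G)$, where $G$ is standard normal and independent of $(S_\infty,\tau_\infty)$.

\emph{Step 3: the limit is normal.}
Add independent standard normal variables to $\xi$ and $\xi'$. The results have a common smooth positive density $f$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Computing the joint density of the sum and the difference in two ways gives, for all $x$ and $t$,
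\[
\tfrac12f(x+t)f(x-t)=\E\bigl\{\varphi_2(2x-S_\infty)\,\varphi_{\tau_\infty^2+2}(2t)\bigr\}.
\]
For each $x$ there is therefore a random variable $A_x\in(0,1]$ with
\[
f(x+t)f(x-t)=f(x)^2\,\E e^{-A_xt^2}.
\]
Put $\psi=\log f$, take logarithms, and compare the coefficients of $t^2$ and $t^4$:
\[
\psi''(x)=-\E A_x\le0,\qquad \psi''''(x)=6\Var(A_x)\ge0 .
\]
Thus $\psi''$ is convex and bounded above on $\mathbb R$, so it is constant. Hence $f$ is a normal density, and dividing characteristic functions shows that $\xi$ is normal. By Step 1 it has mean $0$ and variance $1$. \qed

\subsection{Alternating trails and their splitting}

Let $X'$ be an independent copy of $X$, and let $K=X\cap X'$. Colour the edges of $X\setminus K$ red and those of $X'\setminus K$ blue. A node $v$ meets equally many red and blue edges, say $k_v$, and $k_v$ is determined by $K$.

Place $k_v$ labelled \emph{tokens} at $v$. Deal the red edges at $v$ to these tokens by a uniform random bijection, and likewise the blue edges, all independently. Each token then holds one red and one blue edge. We call the outcome a \emph{configuration}. Given $K$, all configurations are equally likely.

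The tokens form disjoint cycles with alternating colours, called \emph{trails}. \emph{Recolouring} a trail exchanges its two colours, and gives a configuration with the same $K$. \emph{Swapping} two tokens means detaching their blue edges from them and attaching each to the other token. A swap of two tokens at the same node changes neither $X$ nor $X'$.

\begin{lemma}[Splitting]\label{lem:split}
Let $\Omega$ be a set of configurations with the same $K$, and let $J_1,J_2,\dots$ be disjoint sets of tokens. Suppose that $\Omega$ is closed under recolouring any trail and under swapping any two tokens of the same $J_i$. If $\omega$ is uniform on $\Omega$, then a sequence of such swaps turns it into a configuration $\omega^*$ with two properties.
\begin{itemize}
\item[(a)] Each trail of $\omega^*$ has at most two tokens in each $J_i$.
\item[(b)] Given the uncoloured trails of $\omega^*$, their colourings are independent and uniform.
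\end{itemize}
\end{lemma}

\begin{proof}
The tokens of a trail fall into two parity classes. Let $P(\omega)$ record the partition of the tokens into trails, and of each trail into its two classes. Start from $\omega_0=\omega$. As long as two tokens of some $J_i$ lie in the same parity class of $\omega_t$, swap the first such pair to obtain $\omega_{t+1}$. The swap splits one trail into two and separates the pair. The process therefore stops, and then (a) holds.

Write $P_t=P(\omega_t)$. We claim that, given $P_0,\dots,P_t$, the configuration $\omega_t$ is uniform on $\{\omega\in\Omega:P(\omega)=P_t\}$. Assume this for $t$. The pair to be swapped is determined by $P_t$. In any configuration with partition $P_{t+1}$, swapping this pair merges their two trails and their two parity classes, and so produces the partition $P_t$. The swap is thus a bijection from the configurations leading from $P_t$ to $P_{t+1}$ onto all configurations in $\Omega$ with partition $P_{t+1}$. This proves the claim. Recolouring a trail preserves $P$, so (b) follows.
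\end{proof}

\subsection{Nodes with slack have variable neighbourhoods}

Let $p_{ij}=\E a_{ij}$ and $V_v=\sum_jp_{vj}(1-p_{vj})=\E k_v$.

\begin{lemma}\label{lem:rows}
\emph{(a)} For every node $u$, $g_u\le20m(V_u+1)/d_u$.

\emph{(b)} W.o.p., every node $v$ with $V_v\ge q$ satisfies $k_v\ge V_v/2$, and $|N(v)\triangle N(v')|\ge V_v/4$ for all but at most $16$ nodes $v'$.
\end{lemma}

\begin{proof}
(a) Let $d_z\le d_u$. Condition on the union of $N(u)\setminus N[z]$ and $N(z)\setminus N[u]$, and on all edges other than those between this union and $\{u,z\}$. The union is then split uniformly into parts of sizes $\alpha$ and $\beta$, with $\alpha-\beta=d_u-d_z$ and hence $\beta d_u\le\alpha d_z$. For $j\notin\{u,z\}$ this gives
\begin{equation}\label{eq:tworow}
\PP(a_{zj}=1,a_{uj}=0)\le\frac{d_z}{d_u}\,\PP(a_{uj}=1,a_{zj}=0).
\end{equation}
In particular $p_{zj}\le p_{uj}$.

Take expectations in \eqref{eq:slack} with $k=u$ and $L=\{u\}\cup\{j:p_{uj}>1/2\}$. Note that $u\le2m/d_u$. In the first sum, the terms with $j=u$ or $j=i$ contribute at most $2u$. By monotonicity the others contribute at most $2uV_u$.

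For $j\notin L$, inequality \eqref{eq:tworow} gives
\[
\frac{d_j}2\le\sum_z\PP(a_{zj}=1,a_{uj}=0)\le u+\frac m{d_u},
\]
so $d_j\le6m/d_u$. Separating the cases $a_{uj}=0$ and $a_{uj}=1$, we get
\[
\sum_{z>u}p_{zj}\le\frac{2m}{d_u}p_{uj}+d_jp_{uj}\le\frac{8m}{d_u}p_{uj}.
\]
The second sum in \eqref{eq:slack} therefore has mean at most $16mV_u/d_u$. Adding the bounds proves (a).

(b) Let $M(\lambda)=\E e^{\lambda k_v}$, and let $f(X)=\sum_jc_ja_{vj}$ with $|c_j|\le1$. Given $K$, apply Lemma~\ref{lem:split} to the set of tokens at $v$. Each resulting trail has at most four edges at $v$. So $f(X)-f(X')$ is conditionally a sum of independent signs with coefficients whose squares add up to at most $8k_v$. By Jensen's inequality, $\E e^{\lambda(f-\E f)}\le M(4\lambda^2)$.

Apply this to $k_v=\sum_ja_{vj}(1-a'_{vj})$, first in $X'$ and then in $X$:
\[
\E e^{\lambda(k_v-V_v)}\le M(4\lambda^2)^2 .
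\]
For $0\le\lambda\le1/16$ the right side is at most $M(\lambda)^{1/2}$, whence $M(\lambda)\le e^{2\lambda V_v}$. Substituting back gives $\E e^{\lambda(k_v-V_v)}\le e^{16\lambda^2V_v}$ for $|\lambda|\le1/8$. Thus w.o.p.\ $k_v\le2V_v+q$ for all $v$, and $k_v\ge V_v/2$ when $V_v\ge q$.

Next apply Lemma~\ref{lem:split} to the tokens at a node $j$. Edges on different trails have independent colours, and $2\Cov(a_{vj},a_{v'j})=\E(a_{vj}-a'_{vj})(a_{v'j}-a'_{v'j})$. Hence
\[
\sum_{v'}|\Cov(a_{vj},a_{v'j})|\le2\,\PP(a_{vj}\ne a'_{vj})=4\Var(a_{vj}).
\]
So $\sum_j\Cov(a_{vj},a_{v'j})\le V_v/4$ for all but at most $16$ nodes $v'$. Fix such a $v'$. Put $f(X)=|N(v)\triangle N(v')|$ and $A=V_v+V_{v'}\ge q$. Then $\E f\ge A/2$, and so $\PP(f>3A/8)\ge A/(8n)$.

Finally apply Lemma~\ref{lem:split} to the tokens at $v$ and at $v'$. The difference $f(X)-f(X')$ changes sign when all trails are recoloured, so its conditional mean is zero. Each trail has at most eight edges at $v$ or $v'$, and w.o.p.\ there are at most $8A$ such edges in all. The bounded differences inequality gives $|f(X)-f(X')|\le A/8$ w.o.p. Since $X$ and $X'$ are independent, $f(X)\ge A/4$ w.o.p.
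\end{proof}

\subsection{Short arcs}

Let $\theta$ be a parameter with $q^2\le\theta\le m^{1/32}$, and set
\[
R=\lceil\theta^4\rceil,\qquad \Delta=\frac{\sqrt m}{\theta^7},\qquad n_0=\Bigl\lceil\frac{20\sqrt m}{\theta^3}\Bigr\rceil .
\]
A node is \emph{small} if its degree is at most $\Delta$, and \emph{moderate} if its degree is at most $\sqrt m/\theta$. Small nodes are thus moderate. Fix a nonrandom set $\mathcal E$ of \emph{exceptional} nodes with
\begin{equation}\label{eq:exceptional}
\mathcal E\supset\{1,\dots,n_0\}\cup\{v:\ d_v>\Delta,\ V_v<2R^2\}.
\end{equation}

An \emph{arc} is a sequence of distinct consecutive tokens of a trail. Its \emph{signed weight} is the total weight of its red edges minus that of its blue edges. An interior token of an arc is \emph{light} if it and its two neighbours sit at moderate nodes.

\begin{lemma}\label{lem:repeat}
W.o.p., in every arc that has at most $R$ tokens and avoids $\mathcal E$, at most $q$ tokens sit at a node visited earlier in the arc.
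\end{lemma}

\begin{proof}
Fix an ordered pair $(v_0,v_1)$ and a colour. If $v_0v_1$ has that colour, follow its trail and reveal only the successive nodes. Stop on reaching $\mathcal E$, on closing the trail, or after $R$ steps. Let $\gamma=(v_0,\dots,v_j)$ be the current path and put $x=v_j$. By symmetry we may assume that the next edge is red.

Let $\mathcal A$ be the event that Lemma~\ref{lem:rows}(b) holds for both $X$ and $X'$. We shall prove that
\begin{equation}\label{eq:step}
\PP(\mathcal A,\ v_{j+1}\in\gamma\mid\gamma)\le C/R .
\end{equation}
This suffices. By the maximal inequality, w.o.p.\ the martingale $\PP(\mathcal A^c\mid\gamma)$ never exceeds $1/R$. Until it does, each step is a repeat with conditional probability at most $C/R$, so $q$ repeats have probability at most $C^q/q!$. A union bound over the starting pairs then gives the lemma.

Given $(X,X')$ and $\gamma$, the next edge is uniform among the red edges at $x$ not yet paired there. If $x$ is not small, then on $\mathcal A$ there are at least $R^2-R$ of them, and \eqref{eq:step} follows.

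Now let $x$ be small, and fix $v\in\gamma$ such that $xv$ is not an edge of $\gamma$. Consider $(X,X')\in\mathcal A$ in which $\gamma$ has the prescribed colours and $xv$ is red. The conditional probability that the trail follows $\gamma$ and then $xv$ is
\begin{equation}\label{eq:pathweight}
\prod_{i=1}^j\frac1{k_{v_i}-\#\{1\le l<i:v_l=v_i\}} .
\end{equation}
Choose a node $v'\le n_0$ adjacent to $x$ in neither graph. It is not on $\gamma$. Since $d_{v'}\ge d_v$ and $x\in N(v)\setminus N[v']$,
\[
\alpha:=|N(v')\setminus N[v]|\ \ge\ |N(v)\setminus N[v']|\ \ge\ 1 .
\]
Call $z\in N(v')\setminus N[v]$ \emph{usable} if $vz$ is not an edge of $\gamma$. At most $R$ nodes are unusable. We claim that at least $n_0/2$ choices of $v'$ have at least $\alpha/2$ usable nodes. Adjacency to $x$ excludes at most $2\Delta$ choices, and there are three cases.
\begin{itemize}
\item If $v$ is not small, then $V_v\ge2R^2$. On $\mathcal A$, all but $16$ choices have $\alpha\ge R^2/4-1\ge2R$.
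\item If $v$ is small and $d_{n_0}\ge2\Delta$, then every choice has $\alpha\ge\Delta-1\ge2R$.
\item If $d_{n_0}<2\Delta$, all nodes of $\gamma$ have degree below $2\Delta$. All but $2\Delta(R+1)$ choices have no $X$-neighbour on $\gamma$, and for these every $z$ is usable.
\end{itemize}
The claim follows from the value of $n_0$.

For such a $v'$ and a usable $z$, replace the edges $xv$ and $v'z$ of $X$ by $xv'$ and $vz$. The degrees and the colours of $\gamma$ are preserved, and $xv'$ is red. Among the numbers $k_{v_i}$, only $k_z$ can increase, and by at most one. By telescoping, the product \eqref{eq:pathweight} decreases by a factor of at most $R+1$. Its new value is the probability that the trail follows $\gamma$ and then $xv'$.

Give this switching mass $2/\alpha$. The sizes of $N(v')\setminus N[v]$ and $N(v)\setminus N[v']$ are unchanged, and $z$ now lies in the second set. So each original pair of graphs sends mass at least $n_0/2$, while each resulting pair receives mass at most $2$ for each $v'$. Therefore
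\[
\frac{n_0}2\,\PP(\mathcal A,\ v_{j+1}=v\mid\gamma)\le2(R+1)\sum_{v'}\PP(v_{j+1}=v'\mid\gamma)\le2(R+1).
\]
Summing over $v\in\gamma$ bounds the left side of \eqref{eq:step} by $CR^2/n_0\le C\theta^{11}/\sqrt m\le C/R$.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $|w_{ij}|\le1$. W.o.p., every arc that has at most $R$ tokens and avoids $\mathcal E$ has signed weight at most $Cq^{3/2}\theta^2+4\ell$ in absolute value, where $\ell$ is its number of light tokens.
\end{lemma}

\begin{proof}
Condition on $K$, on the uncoloured graph $X\triangle X'$, and on the unordered pair of edges held by each token at a small node. By Lemma~\ref{lem:rows}, we may assume $k_v\ge R^2$ at all nodes that are neither small nor exceptional.

Once a trail leaves a non-small node by a given edge, its course is determined until it next meets a non-small node. Call this stretch a \emph{passage}, and call it \emph{short} if it has at most three edges. A passage with $j\ge4$ edges contains at least $j-3\ge j/4$ light tokens. The long passages of an arc and the incomplete passages at its ends thus contribute at most $4\ell+4$. It remains to bound the contribution of the short passages.

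\emph{A reference chain.}
Its states are pairs $(v,c)$, where $v$ is not small, $k_v\ge1$, and $c$ is a colour. From $(v,c)$, choose one of the $2k_v$ edges at $v$ uniformly, give it colour $c$, and follow the passage with alternating colours. The new state $(v',c')$ consists of the end of the passage and the colour opposite to that of its last edge. The increment $\eta$ is the signed weight of the passage if it is short, and zero otherwise.

Leaving $(v',c')$ by that last edge retraces the passage with all colours reversed and leads to $(v,c)$. So the chain $(\zeta_i)$ is reversible, with stationary law proportional to $k_v$, and reversing a step changes the sign of its increment. Let $\phi(\zeta)$ be the mean increment from $\zeta$. Then
\[
2\sum_{i=1}^t\eta_i=\sum_{i=1}^t\{\eta_i-\phi(\zeta_{i-1})\}+\sum_{i=1}^t\{\eta_i+\phi(\zeta_i)\}+\phi(\zeta_0)-\phi(\zeta_t).
\]
In the stationary chain, the first sum on the right is a martingale and the second is a martingale in reversed time. Their increments are bounded by $6$. By Azuma's inequality, w.o.p.\ $|\sum_{i\le t}\eta_i|\le\sqrt{qR}$ for all $t\le R$. Each state has stationary probability at least $1/(4m)$, so this also holds from every starting state.

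\emph{Comparison with the trail.}
Fix a non-small node and an edge at it. Reveal the colour of this edge and follow its trail, revealing each token met and the two edges it holds. Suppose that we have just entered a node $v$ that is neither small nor exceptional. Let $J$ be the set of unrevealed tokens at $v$, so that $|J|\ge k_v-R$. Given the colours, the next edge is uniform among the $|J|$ edges of the required colour held by $J$.

Apart from the first colour, everything conditioned on is preserved by recolourings and by swaps in $J$. Apply Lemma~\ref{lem:split} to $J$. The trail of $\omega^*$ through the first edge contains at most four of the edges held by $J$, and the other trails have fair colours independent of the first colour. Hence, given all that has been revealed,
\[
\sum_{e\text{ held by }J}\bigl|\PP(e\text{ is red})-\tfrac12\bigr|\le2 .
\]
The law of the next edge is therefore within total variation distance $CR/k_v\le C/R$ of the uniform law on all $2k_v$ edges at $v$.

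Couple the trail to the reference chain step by step, and start a fresh reference chain after each failure of the coupling. In $R$ steps there are w.o.p.\ at most $q$ failures. The short passages then contribute at most $(q+1)(\sqrt{qR}+6)\le Cq^{3/2}\theta^2$. A union bound over the starting edges completes the proof.
\end{proof}

\subsection{Junctions}

To keep the trails of $\omega^*$ light in weight, we need few sets $J_i$ that are nevertheless met often. Single nodes suffice where the degrees are large. Elsewhere we pool tokens from different nodes.

Let $G=\lceil q\sqrt m/\theta^3\rceil$ and $\pi=\theta/(16\sqrt m)$. Then $\rho=G\pi$ lies between $q/(16\theta^2)$ and $q/(8\theta^2)$. Make the following choices independently of each other and of the configuration.
\begin{itemize}
\item Each moderate node outside $\mathcal E$ joins one of $G$ \emph{groups}, each with probability $\pi$, and stays ungrouped with probability $1-\rho$. All other nodes are ungrouped.
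\item Each node that is not moderate is \emph{marked} with probability $q/\theta^4$. All nodes of $\mathcal E$ are also marked.
\end{itemize}
Consider a token at a node $u$ of a group $\Gamma$, holding the edges $ux$ and $ux'$. It is \emph{free} if $x$ and $x'$ are ungrouped and $u$ is the only node of $\Gamma$ adjacent to either of them in $X\cup X'$. A \emph{junction} is the set of free tokens of one group, or the set of all tokens at one marked node.

Let two free tokens of $\Gamma$, at distinct nodes $u$ and $u'$, hold the blue edges $ux$ and $u'x'$. Neither $u'x$ nor $ux'$ is in $X\cup X'$, so swapping the two tokens gives a configuration with the same $K$. The number of edges between each ungrouped node and each group is unchanged, so the set of free tokens is unchanged. The same is true if the red edges are exchanged instead. Swaps at a single node and recolourings also preserve the set of free tokens. Hence Lemma~\ref{lem:split} applies to the junctions, conditionally on the groups, the marks, $K$ and the set of free tokens.

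\begin{lemma}\label{lem:junction}
W.o.p., there are at most $|\mathcal E|+Cq\sqrt m/\theta^3$ junctions and at most $Cqm/\theta^2$ free tokens. Moreover, w.o.p.\ every arc that meets no junction has fewer than $R$ tokens and fewer than $\theta^2$ light tokens.
\end{lemma}

\begin{proof}
At most $2\theta\sqrt m$ nodes are not moderate. The total degree of the grouped nodes has mean at most $2\rho m$, and is a sum of independent terms bounded by $\sqrt m/\theta$. Chernoff's inequality gives the first assertion.

For the second, fix a configuration satisfying Lemma~\ref{lem:repeat}, and an arc with at most $R$ tokens that avoids $\mathcal E$. By a union bound, it suffices to treat two cases.

Suppose first that the arc has at least $\theta^2$ light tokens. We can select $r=\lfloor\theta^2/4\rfloor$ of them, at nodes $u_i$ with neighbours $x_i$ and $x_i'$ on the arc, so that these $3r$ nodes are distinct. Reveal the choices of all nodes except $u_1,\dots,u_r$. W.o.p., $x_i$ and $x_i'$ are both ungrouped for at least $r/2$ indices.

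Call a group \emph{blocked} for $i$ if it contains a revealed neighbour of $x_i$ or $x_i'$ in $X\cup X'$. There are at most $4\sqrt m/\theta$ such neighbours, and on average at most $G/4$ of them are grouped. So w.o.p.\ at most $G/2$ groups are blocked for each $i$.

Now reveal the choices of the $u_i$ in turn. W.o.p., at least $r\rho/8\ge q/600$ indices have $x_i$ and $x'_i$ ungrouped and $u_i$ in a group that is not blocked for $i$. The probability that at least $q/2000$ of the $u_i$ join a group already joined by an earlier one is at most $(r^2\pi)^{q/2000}\le e^{-cq}$. So w.o.p.\ one of the indices just counted has $u_i$ in a group containing no other $u_l$. Its token is free.

Suppose next that the arc has exactly $R$ tokens, of which fewer than $\theta^2$ are light. It then visits at least $(R-2-\theta^2)/3-q\ge R/4$ distinct nodes that are not moderate. The probability that none is marked is at most $e^{-q/4}$.
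\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take
\[
\theta=(\sqrt m/\kappa)^{1/16},\qquad
\mathcal E=\{1,\dots,n_0\}\cup\{v:\ d_v\ge\kappa,\ g_v\le m/\kappa\}.
\]
By \eqref{eq:hyp} we have $q^2\le\theta\le m^{1/32}$, and by \eqref{eq:kappa} we have $|\mathcal E|\le n_0+\kappa\le C\sqrt m/\theta^3$. Let $v\notin\mathcal E$ have $d_v>\Delta$. Since $\Delta\ge\kappa$, its slack exceeds $m/\kappa=\theta^{16}\sqrt m$. Lemma~\ref{lem:rows}(a) then gives $V_v\ge\theta^9/20-1\ge2R^2$. Thus \eqref{eq:exceptional} holds.

Swaps of free tokens can change $T(X')$, so we first average the weights. If an edge joins a free token of the group $\Gamma$ to a node $x$, replace its weight by the average of $w_{ux}$ over the free tokens of $\Gamma$, where $u$ is the node of the token. Let $\bar T$ and $\bar T'$ be the resulting totals for $X$ and $X'$. Neither is changed by swaps within junctions.

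Condition on everything except the assignment of the red edges to the free tokens within each group. These assignments are independent uniform bijections, and $\bar T$ is the conditional mean of $T(X)$. Revealing them one token at a time gives a martingale with increments bounded by $4$. By Azuma's inequality and Lemma~\ref{lem:junction}, and by the same argument for $X'$, w.o.p.
\begin{equation}\label{eq:noise}
|T(X)-\bar T|+|T(X')-\bar T'|\le Cq\sqrt m/\theta .
\end{equation}

Apply Lemma~\ref{lem:split} to the junctions. Let $\mathcal G$ be generated by the groups, the marks, $K$ and the uncoloured trails of $\omega^*$. Then $S=\bar T+\bar T'$ is $\mathcal G$-measurable, and
\[
\bar T-\bar T'=\sum_j\varepsilon_jW_j .
\]
Here $W_j$ is the averaged signed weight of the $j$th trail under a colouring fixed by $\mathcal G$, and the signs $\varepsilon_j$ are independent and uniform given $\mathcal G$.

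By Lemmas \ref{lem:split}(a) and \ref{lem:junction}, w.o.p.\ each trail of $\omega^*$ has at most $Cq\sqrt m/\theta^3$ tokens in junctions. Cut the trail at these tokens, or at an arbitrary edge if there are none. The pieces are arcs of the original configuration that meet no junction. By Lemmas \ref{lem:weight} and \ref{lem:junction}, each has signed weight at most $Cq^{3/2}\theta^2$ in absolute value. The edges at the cuts have weights at most one in absolute value. Hence w.o.p.
\[
\max_j|W_j|\le C\,\frac{q\sqrt m}{\theta^3}\,q^{3/2}\theta^2=C\kappa^{1/16}m^{15/32}\log^5m .
\]
This bound also dominates \eqref{eq:noise}, and it is $o(\sigma)$ by \eqref{eq:hyp}. Lemma~\ref{lem:criterion} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:typical}}

Subtracting the common mean from the attributes changes $T$ by a constant, so we take the mean to be zero. Let $Y$ be independent of everything above. W.o.p., $|Y_iY_j|\le q$ for all $i$ and $j$.

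Take $\theta=m^{1/32}$, and let $\mathcal E$ consist of $1,\dots,n_0$ and all nodes that are not small. Then \eqref{eq:exceptional} holds for any degrees, and $|\mathcal E|\le C\theta^7\sqrt m$. Construct $\omega^*$ as before. The construction does not involve the weights. By Lemma~\ref{lem:junction}, w.o.p.\ each trail of $\omega^*$ has at most $C\theta^{11}\sqrt m=Cm^{27/32}$ edges.

Given $\mathcal G$, each $W_j$ has the form $\sum_{i<l}c_{il}Y_iY_l$, where $\sum c_{il}^2$ is at most the length of the trail. Indeed, an edge between a free token of $\Gamma$ and a node $x$ spreads a total coefficient $\pm1$ over $\Gamma\times\{x\}$, and no other edge involves these pairs. A centered Gaussian quadratic form exceeds $q$ times its standard deviation in absolute value with probability at most $Ce^{-cq}$. So w.o.p.\ $\max_j|W_j|\le Cqm^{27/64}$. The bound \eqref{eq:noise} holds with an extra factor $q$. Thus \eqref{eq:criterion} holds w.o.p.\ with $b=m^{15/32}\log^5m$.

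Alternatively, use no groups and apply Lemma~\ref{lem:split} to the tokens at every node. Each trail then has at most $2n$ edges, and \eqref{eq:criterion} holds w.o.p.\ with $b=n^{1/2}\log^5m$.

Use the construction with the smaller $b$. Let $B_m$ be the set of $y$ such that $\max_iy_i^2\le q$ and \eqref{eq:criterion} has conditional probability at least $1-m^{-10}$ given $Y=y$. By Markov's inequality $\PP(Y\in B_m)\to1$, and Lemma~\ref{lem:criterion} applies for $y\in B_m$. \qed

\subsection{Proof of Proposition \ref{prop:var}}

For each four-cycle $F$, choose the two opposite pairs that count positively in $w(F)$. Let $D_F=1$ if $F$ is alternating with these pairs present, $D_F=-1$ if it is alternating the other way, and $D_F=0$ otherwise. Switching $F$ when it is alternating is a measure-preserving involution. Hence $\E D_F=0$ and $\E(D_FT)=w(F)\E|D_F|/2$. For the same reason, $\E(D_FD_{F'})=0$ when $F$ and $F'$ share no pair.

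Let $H=\sum_F\mu_Fw(F)D_F$, and let $\Sigma$ be the sum in the proposition. Then $\Cov(H,T)=\Sigma/2$. An edge lies in at most $2m$ alternating cycles, and a non-edge $ij$ in at most $d_id_j$. So the alternating cycles through any given pair have total $\mu$-weight at most $2$. Using $2|w(F)w(F')|\le w(F)^2+w(F')^2$, we get $\E H^2\le8\Sigma$. The Cauchy--Schwarz inequality gives $\sigma^2\ge\Sigma/32$. \qed

\section*{Conclusion}

Under degree-preserving rewiring, Moran's $I$ and assortativity define the same test. For bounded attributes, degree sequences that are not nearly frozen, and a variance of $T$ at least of order $m$, its $z$-score is asymptotically standard normal. Hubs and dense heterogeneous degrees, which are obstacles when the attribute is resampled on a fixed network, are not obstacles in themselves here.

Three questions remain. First, for nearly frozen sequences we have treated only typical Gaussian attributes, and we do not know whether Corollary~\ref{cor:main} holds with no condition on $\kappa$. Second, the proof gives no rate of convergence and no general formula for the null mean and variance, which in practice are estimated from rewired networks. The exponents in \eqref{eq:hyp} have not been optimized. Third, Pearson's correlation of the raw degrees in a scale-free network involves unbounded weights and is not covered.

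\end{document}
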